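\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\sat}{\operatorname{sat}}

\title{Quasi-Polynomial Formulations and Lower Bounds for\\ Planar Wireless Network Design under Bounded Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wireless network design problem asks for transmitter powers that maximize the revenue of the receivers whose signal-to-interference ratio (SIR) reaches a fixed threshold. We study planar networks whose fading coefficients lie within a fixed factor of a path-loss law and are otherwise arbitrary. When each receiver uses one server, we give a quasi-polynomial-time approximation scheme, for both finite and continuous power sets, that meets the SIR threshold exactly. It comes from an integral linear program of quasi-polynomial size with constraint coefficients in $\{0,\pm1\}$. When several signals can be useful at once, as in DVB-T, the same guarantee holds against plans with an arbitrarily small fixed SIR margin. We then show that quasi-polynomial effort is necessary, however small the permitted positive deviation from the path-loss law. Under the Exponential Time Hypothesis there is no polynomial-time approximation scheme. Unconditionally, for some $\eps>0$, revenue-independent linear relaxations with gap $1+\eps$ need $N^{\Omega(\log N/\log\log N)}$ inequalities on certain networks of size $N$.
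\end{abstract}

\section{Introduction}\label{sec:intro}

The planner of a cellular or broadcasting network has to decide how strongly each candidate transmitter should emit. Raising a power extends the service around one site and degrades it around the others. The strength of these effects depends on distance, but also on hills, buildings and antennas, and it is supplied to the planner as a table computed by a propagation model. Integer programming has long been used to optimize over such tables. We ask how close to the optimum one can guarantee to get, and how large a formulation this takes.

Let $B$ be a set of transmitters and $T$ a set of receivers. Transmitter $b$ emits at a power $p_b$ taken from its \emph{power set} $\cP_b$, which is either a finite set of nonnegative numbers containing $0$ or an interval $[0,P_b^{\max}]$. Receiver $t$ picks up the \emph{signal} $a_{tb}p_b$, where $a_{tb}>0$ is the \emph{fading coefficient}, together with a noise $\mu_t>0$. It has a list $\cU_t$ of \emph{modes}, each of which is a set $U\subseteq B$ of transmitters whose signals are useful. Given a threshold $\delta>0$, receiver $t$ is \emph{covered} if some $U\in\cU_t$ satisfies the \emph{SIR inequality}
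\begin{equation}\label{eq:sir}
\sum_{b\in U}a_{tb}p_b\;\ge\;\delta\Big(\mu_t+\sum_{b\notin U}a_{tb}p_b\Big).
\end{equation}
It is covered \emph{with margin $\eps$} if this holds with $(1+\eps)\delta$ in place of $\delta$. Given revenues $r_t\ge0$, the \emph{Wireless Network Design Problem} (WND) is to maximize the revenue of the covered receivers. All data are rational.

We call the network \emph{single-server} if all modes are singletons. This is the basic model of D'Andreagiovanni, Mannino and Sassano (2013), where any transmitter may serve any receiver. In a DVB-T single-frequency network with given delays, a mode consists of the signals that fall in one position of the detection window (Mannino, Rossi and Smriglio 2006).

The classical formulations of the WND switch inequality \eqref{eq:sir} on and off with a big-$M$ term, and they are weak and ill-conditioned. D'Andreagiovanni et al.\ (2013) discretized the powers and replaced the resulting knapsack rows by the GUB cover inequalities of Wolsey (1990). Their \emph{Power-Indexed} formulation contains neither big-$M$ terms nor fading coefficients, and it found better plans, free of coverage errors, on WiMAX and DVB-T instances. They also observed that only a few interferers matter individually at a given receiver. However, the formulation has exponentially many rows, the reported gaps remain large, and no guarantee was given for the bound or for the discretization.

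Some assumption is needed for a guarantee, since arbitrary fading matrices can encode the stable set problem (see Goussevskaia, Halld\'orsson and Wattenhofer 2014). The algorithmic literature mostly takes $a_{tb}$ to be exactly a negative power of the distance and studies \emph{link capacity}, in which each transmitter has one receiver of its own. For unit revenues, constant-factor approximations are known with uniform powers (Goussevskaia et al.\ 2014) and with power control (Kesselheim 2011). For general revenues, Halld\'orsson and Tonoyan (2015) obtained the ratio $O(\log^*\Delta)$ with power control, where $\Delta$ is the ratio between the extreme link lengths. They noted that no APX-hardness was known for geometric problems of this kind, and also that an exact power law describes real environments poorly. To our knowledge, no approximation scheme has been published for the WND.

We keep the geometry but leave each coefficient free within a fixed number of decibels. Transmitters and receivers are rational points of the plane, with Euclidean distances $d(t,b)>0$. The network is \emph{$(\alpha,\kappa)$-regular} if there is a positive nonincreasing function $g$, with $d^\alpha g(d)$ nondecreasing, such that
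\[
\kappa^{-1}g(d(t,b))\;\le\;a_{tb}\;\le\;\kappa\,g(d(t,b))\qquad t\in T,\ b\in B .
\]
The path-loss law $g$ may be $d^{-\alpha}$ or a multi-slope law. The factor $\kappa\ge1$ bounds the shadowing, which may be chosen adversarially for each pair. Nothing is assumed about the density of the points, the spread of the distances or the range of the powers. The constants $\alpha,\kappa,\delta$ are fixed throughout.

Let $N$ be the encoding length of the input. For finite power sets, let $n=|T|+\sum_t|\cU_t|+\sum_b|\cP_b|$. The \emph{coverage polytope} $C\subseteq[0,1]^T$ is the convex hull of the incidence vectors of the sets of receivers that can be covered simultaneously. It is down-closed, and the optimum of the WND is $\max_{x\in C}r\cdot x$. We define $C_\eps$ in the same way for coverage with margin $\eps$. We always take $1/\eps$ to be an integer greater than one.

\begin{theorem}\label{th:form}
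For an $(\alpha,\kappa)$-regular network with finite power sets, one can build a linear system (FI) with $2^{O(\eps^{-4}\log^8n)}$ variables and constraints, in time polynomial in this number and in $N$, with the following properties.
\begin{enumerate}
\item[(a)] Its coefficients and right-hand sides are in $\{0,\pm1\}$ and do not depend on the revenues. Each vertex is integral and specifies a power vector and a set of receivers that it covers.
\item[(b)] Its projection $Q$ onto the coverage variables satisfies $(1-\eps)C_\eps\subseteq Q\subseteq C$.
\item[(c)] If the network is single-server, then $(1-\eps)C\subseteq Q\subseteq C$.
\end{enumerate}
\end{theorem}

Continuous powers cannot simply be rounded to a grid, because the set of power vectors that cover given receivers may be arbitrarily thin. Nevertheless, almost lossless power levels can be computed in advance.

\begin{theorem}\label{th:disc}
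Fix $\eps$. For an $(\alpha,\kappa)$-regular single-server network with interval power sets, one can compute in polynomial time finite sets $\cP'_b\subseteq[0,P_b^{\max}]$, containing $0$ and independent of the revenues, whose coverage polytope $C'$ satisfies $(1-\eps)C\subseteq C'\subseteq C$.
\end{theorem}

The two theorems give a quasi-polynomial-time approximation scheme for regular single-server networks. In particular, this problem is not APX-hard unless NP has quasi-polynomial-time algorithms. Our third result shows that the quasi-polynomial behavior belongs to the problem itself. Recall that the Exponential Time Hypothesis (ETH) excludes algorithms for 3-SAT that are subexponential in the number of variables.

\begin{theorem}\label{th:lower}
For all rational $\alpha>0$, $\kappa>1$ and $\delta>0$ there are $\eps,c>0$ such that the following holds for $(\alpha,\kappa)$-regular single-server networks.
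\begin{enumerate}
\item[(a)] Under ETH, no algorithm finds a $(1-\eps)$-approximate plan in time $N^{\log N/(\log\log N)^c}$.
\item[(b)] For infinitely many networks, every polyhedron $Q\supseteq C$ with $\max_Q r\cdot x\le(1+\eps)\max_Cr\cdot x$ for all $r\ge0$ needs $N^{\Omega(\log N/\log\log N)}$ inequalities in any linear extended formulation.
\end{enumerate}
This is true even if $g(d)=d^{-\alpha}$, any transmitter may serve any receiver, all noises are equal, and the power sets are all $\{0,1\}$ or all $[0,1]$. If two noise values are allowed, (a) holds even for algorithms that compete only with coverage with margin $\eps$.
\end{theorem}

Section~\ref{sec:form} introduces the formulation, which we call \emph{Field-Indexed}, and Section~\ref{sec:strength} compares it with the coverage polytope. Section~\ref{sec:alg} constructs the power sets and states the algorithm. Section~\ref{sec:lower} proves the lower bounds.

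\section{A Field-Indexed formulation for the WND}\label{sec:form}

In this section and the next, the network is regular and the power sets are finite. For a \emph{row} $i=(t,U)$ with $U\in\cU_t$, put $c_{ib}=-a_{tb}$ if $b\in U$ and $c_{ib}=\delta a_{tb}$ otherwise. Then \eqref{eq:sir} reads
\begin{equation}\label{eq:row}
\sum_{b\in B}c_{ib}p_b\le-\delta\mu_t .
\end{equation}

Strengthening these rows one at a time cannot give a bounded gap. Take $m$ distant transmitter--receiver pairs with on/off powers, each exactly at its noise limit. At most one receiver can be covered. Now switch on each transmitter and cover each receiver to the extent $1/2$. For any one pair, this is the average of two valid choices: its transmitter alone is on and its receiver is covered, or all the other transmitters are on and its receiver is not. So the Power-Indexed bound is at least $m/2$.

We shall therefore index not only the power of one transmitter, but also the total field that a group of transmitters produces on a group of receivers. For a parameter $\eta\in(0,1/3]$, set
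\begin{gather*}
\Lambda=\lceil9^\alpha\kappa^4\rceil,\qquad K=\lceil4/\eta^2\rceil,\qquad \sigma=\tfrac12\eta\min\{1,\delta\},\\
H=\lceil\log_{5/4}n\rceil,\qquad J=\lceil H/\eta\rceil,\qquad
\gamma=\frac{\sigma}{(1+\delta)(2H+2)\Lambda},\qquad k=\lceil32\gamma^{-2}\ln(4n)\rceil .
\end{gather*}

\subsection{Flat blocks}

A \emph{block} is a product $F=T_F\times B_F$ of nonempty sets of receivers and transmitters. It is \emph{flat} if $a_{tb}a_{t'b'}\le\Lambda a_{tb'}a_{t'b}$ for all $t,t'\in T_F$ and $b,b'\in B_F$. For a flat block, fix $t_0\in T_F$ and put $w^F_b=a_{t_0b}$ and $u^F_t=\max_{b\in B_F}a_{tb}/w^F_b$. Then
\begin{equation}\label{eq:flat}
u^F_tw^F_b/\Lambda\;\le\;a_{tb}\;\le\;u^F_tw^F_b\qquad (t,b)\in F .
\end{equation}
Flat blocks come from well-separated pairs of point sets, as in Callahan and Kosaraju (1995).

\begin{lemma}\label{lem:flat}
If $T_F$ or $B_F$ has diameter at most twice the distance between the two sets, then $F$ is flat.
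\end{lemma}

\begin{proof}
Suppose this holds for $T_F$. Then $d(t',b)\le3d(t,b)$, and hence $a_{tb}\le3^\alpha\kappa^2a_{t'b}$, for all $t,t'\in T_F$ and $b\in B_F$. Multiply this by the same bound $a_{t'b'}\le3^\alpha\kappa^2a_{tb'}$. The other case is symmetric.
\end{proof}

We next cut the network with the square separators of Smith and Wormald (1998).

\begin{lemma}\label{lem:sep}
Let $T'\subseteq T$ and $B'\subseteq B$ with $m=|B'|\ge2$. In time polynomial in $N$ and $J$ one can find $J$ splits $B'=B_1\cup B_2$, $T'=T_1\cup T_2\cup D$ into disjoint sets such that:
\begin{enumerate}
\item[(i)] in each split, $|B_1|,|B_2|\le4m/5$;
\item[(ii)] in each split, $(T_1\times B_2)\cup(T_2\times B_1)$ is partitioned into at most $128J^2$ flat blocks;
\item[(iii)] each receiver belongs to $D$ in at most one of the splits.
\end{enumerate}
\end{lemma}

\begin{proof}
Find a smallest closed axis-parallel square that contains at least $\lceil m/5\rceil$ transmitters of $B'$. Let $o$ be its center and $R$ half its side. If $R=0$, let $B_1$ consist of $\lceil m/5\rceil$ transmitters located at $o$, let $T_1=D=\emptyset$, and use this split $J$ times. The only block, $T'\times B_1$, is flat by Lemma~\ref{lem:flat}.

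Otherwise put $h=R/(2J)$ and $R_j=R+(2j-1)h$ for $j=1,\dots,J$. In split $j$, let
\[
B_1=\{b:\|b-o\|_\infty\le R_j\},\quad T_1=\{t:\|t-o\|_\infty\le R_j-h\},\quad T_2=\{t:\|t-o\|_\infty>R_j+h\}.
\]
Property (iii) is clear. Since $R_j<2R$, the set $B_1$ lies in four squares of half-side less than $R$, each containing fewer than $m/5$ transmitters. Hence $m/5\le|B_1|<4m/5$, which gives (i).

Divide the square with center $o$ and half-side $2R$ into $(8J)^2$ cells of side $h$. For each cell $Z$, take $(T_1\cap Z)\times B_2$ and $T_2\times(B_1\cap Z)$, when they are nonempty. In each of these blocks the two sets are at distance at least $h$, and one of them has diameter at most $\sqrt2h$. Lemma~\ref{lem:flat} gives (ii).
\end{proof}

Each $\mathbf j=(j_0,\dots,j_{H-1})\in\{1,\dots,J\}^H$ defines a binary tree whose nodes $\nu$ are pairs $(T_\nu,B_\nu)$. The root is $(T,B)$. A node of depth $e$ with at least two transmitters is divided by its split number $j_e$. Its children are $(T_1,B_1)$ and $(T_2,B_2)$, the receivers of $D$ are discarded, and the blocks in (ii) are said to be \emph{created} at the node. The depth is at most $H$, and each leaf has exactly one transmitter.

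A receiver \emph{survives} if it reaches a leaf. We then write $b(t)$ for the transmitter of that leaf. Two facts follow from the construction.
\begin{enumerate}
\item[(T1)] If $\mathbf j$ is uniformly random, each receiver survives with probability at least $1-H/J\ge1-\eta$.
\item[(T2)] If $t$ survives, the blocks $F$ with $t\in T_F$ are created on the path to its leaf, and their sets $B_F$ partition $B\setminus\{b(t)\}$.
\end{enumerate}

\subsection{Field levels}

Because of shadowing, different receivers in a block see different linear combinations of the powers. The total power of the block determines these only up to the factor $\Lambda$, so a finer description is needed.

For a flat block $F$ and $b\in B_F$, let $v^{F,b}$ be the vector indexed by the rows $i=(t,U)$ with $t\in T_F$ and defined by
\[
v^{F,b}_i=\frac{c_{ib}}{(1+\delta)u^F_tw^F_b}.
\]
Its entries lie in $[-1,1]$ by \eqref{eq:flat}. Given $p$, the \emph{field} and the \emph{mass} of a set $A\subseteq B_F$ are
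\[
f_F(A)=\sum_{b\in A}w^F_bp_b\,v^{F,b},\qquad W_F(A)=\sum_{b\in A}w^F_bp_b .
\]
Both are additive in $A$. The set $Y_F$ of \emph{field levels} consists of the vectors
\[
\frac{\ell\gamma\omega}{2}\cdot\frac{v_1+\dots+v_k}{k},
\]
where $\ell$ is an integer in $[0,4n/\gamma]$, where $\omega=w^F_bP$ for some $b\in B_F$ and $P\in\cP_b$, and where each $v_j$ is one of the vectors $v^{F,b}$ or the all-ones vector $\mathbf1$. Thus $|Y_F|\le2^{O(k\log n)}$. The next lemma uses the sampling argument of Alth\"ofer (1994) and of Lipton and Young (1994).

\begin{lemma}\label{lem:net}
For every power vector $p$, every $A\subseteq B_F$ and every $\xi\in[0,1]$, some $y\in Y_F$ satisfies
$\|y-f_F(A)-\xi W_F(A)\mathbf1\|_\infty\le\gamma W_F(A)$.
\end{lemma}

\begin{proof}
Write $W=W_F(A)$. If $W=0$, take $y=0$. Otherwise the vector to be approximated is $V\bar v$, where $V=(1+\xi)W\le2W$ and $\bar v$ is a convex combination of $\mathbf1$ and the $v^{F,b}$. Draw $v_1,\dots,v_k$ independently according to this combination. By Hoeffding's inequality, a given coordinate of their average differs from that of $\bar v$ by more than $\gamma/4$ with probability at most $2e^{-k\gamma^2/32}\le1/(2n)$. There are at most $n$ coordinates, so some outcome is accurate in all of them. Using it in place of $\bar v$ causes an error of at most $\gamma W/2$.

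Let $\omega=\max_{b\in A}w^F_bp_b$, so that $\omega\le W$ and $V\le2n\omega$. Rounding $V$ down to a multiple of $\gamma\omega/2$ causes a further error of at most $\gamma W/2$.
\end{proof}

\subsection{The formulation}

Fix a tree. A \emph{label} of an inner node $\nu$, with children $\nu'$ and $\nu''$, specifies:
\begin{itemize}
\item for each block $F$ created at $\nu$, a set $E_F\subseteq B_F$ of at most $K$ transmitters, a power $\pi_F(b)\in\cP_b$ for each $b\in E_F$, and a level $y_F=y_{F,\nu}\in Y_F$;
\item for each block $F$ created at $\nu$ or above it, two levels $y_{F,\nu'},y_{F,\nu''}\in Y_F$.
\end{itemize}
The transmitters of $E_F$ will be accounted for exactly, and the others through the levels. For each $F$ created at $\nu$ or above it, we require, coordinatewise,
\begin{equation}\label{eq:inner}
y_{F,\nu}\ge y_{F,\nu'}+y_{F,\nu''}.
\end{equation}
A label of a leaf $\nu$ with transmitter $b$ is a power $p_b\in\cP_b$. For each $F$ created above $\nu$, we require
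\begin{equation}\label{eq:leaf}
p_b=\pi_F(b)\ \text{ if }b\in E_F,\qquad\quad y_{F,\nu}\ge f_F\big((\{b\}\cap B_F)\setminus E_F\big).
\end{equation}
A \emph{certificate} is a tree with labels on all its nodes that satisfy \eqref{eq:inner} and \eqref{eq:leaf}. It \emph{certifies} a surviving receiver $t$ if some row $i=(t,U)$ satisfies
\begin{equation}\label{eq:cert}
c_{i,b(t)}\,p_{b(t)}+\sum_{F:\,t\in T_F}\Big(\sum_{b\in E_F}c_{ib}\,\pi_F(b)+(1+\delta)u^F_t\,(y_F)_i\Big)\le-\delta\mu_t .
\end{equation}

Each of these conditions involves only the labels on one path from the root; for \eqref{eq:cert} this follows from (T2). Accordingly, a \emph{state} $s$ consists of a sequence $\mathbf j$, a node $\nu$ of its tree, and labels on the path from the root to $\nu$ that satisfy the requirements at the nodes of this path. We use the following sets of states:
\begin{itemize}
\item $S_0$, the states at the roots of the trees;
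\item $S(s,\nu')$, the extensions of $s$ to a child $\nu'$ of its node;
\item $S_{bP}$, the states at a leaf with transmitter $b$ in which $p_b=P$;
\item $S_t$, the states at a leaf containing $t$ in which $t$ is certified.
\end{itemize}
The Field-Indexed formulation maximizes $\sum_tr_tx_t$ over the system
\begin{equation}\tag{FI}
\begin{aligned}
&\sum_{s\in S_0}\lambda_s=1,\qquad\lambda\ge0,\\
&\sum_{s'\in S(s,\nu')}\lambda_{s'}=\lambda_s&&\text{for each state $s$ and each child $\nu'$ of its node},\\
&z_{bP}=\sum_{s\in S_{bP}}\lambda_s&&b\in B,\ P\in\cP_b,\\
&0\le x_t\le\sum_{s\in S_t}\lambda_s&&t\in T .
\end{aligned}
\end{equation}
The $z_{bP}$ are the usual power-indexed variables. The fading coefficients do not appear in the system. They only determine its index sets, which are computed beforehand in exact arithmetic. The constraints on $\lambda$ are the flow constraints of a dynamic program, as in Martin, Rardin and Campbell (1990).

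\begin{proposition}\label{pr:valid}
The feasible region of (FI) is the convex hull of the 0-1 points given by a certificate and a subset of its certified receivers. Every certified receiver is covered by the powers on the leaves. The system has $2^{O(\eta^{-4}\log^8n)}$ variables and constraints.
\end{proposition}

\begin{proof}
The stated 0-1 points are feasible. Conversely, given a feasible point, draw a root state $s$ with probability $\lambda_s$. Then extend each drawn state $s$ to each child independently, choosing $s'$ with probability $\lambda_{s'}/\lambda_s$. This produces a certificate in which each state $s$ occurs with probability $\lambda_s$. Keep each certified receiver $t$ with probability $x_t/\sum_{s\in S_t}\lambda_s$. The given point is the expectation of the resulting 0-1 point.

In a certificate, \eqref{eq:inner} and \eqref{eq:leaf} give $y_{F,\nu}\ge f_F((B_\nu\cap B_F)\setminus E_F)$, by induction from the leaves. In particular,
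\[
(1+\delta)u^F_t\,(y_F)_i\ge\sum_{b\in B_F\setminus E_F}c_{ib}p_b .
\]
Also $\pi_F$ agrees with $p$ on $E_F$. By (T2), condition \eqref{eq:cert} therefore implies \eqref{eq:row}.

At most $128J^2H=O(\eta^{-2}\log^3n)$ blocks are created along a path. For each of them, a state records $(E_F,\pi_F)$ with $O(K\log n)$ bits, and at most $2H+1$ levels with $O(k\log n)=O(\eta^{-2}\log^4n)$ bits each. The sequence $\mathbf j$, the node and the leaf power take $O(H\log J+\log n)$ further bits. So a state is described by $O(\eta^{-4}\log^8n)$ bits.
\end{proof}

\section{The coverage polytope and the strength of the formulation}\label{sec:strength}

Field levels overestimate the left-hand side of \eqref{eq:row}, so a receiver needs some slack in order to be certified. The slack required turns out to depend only on its weak signals. Define the \emph{tail} at $t$ as the sum of all signals except the $K$ strongest:
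\[
\tau_t(p)=\min_{|\Gamma|\le K}\ \sum_{b\notin\Gamma}a_{tb}p_b .
\]
We call $t$ \emph{robust} under $p$ if one of its rows \eqref{eq:row} holds with slack at least $\sigma\tau_t(p)$.

\begin{proposition}\label{pr:complete}
For every power vector $p$ and every tree, there is a certificate with leaf powers $p$ that certifies all surviving robust receivers.
\end{proposition}

\begin{proof}
Let $E_F$ consist of the $K$ transmitters of $B_F$ with the largest values $w^F_bp_b$, or of all of $B_F$ if it has fewer. Let $\pi_F$ agree with $p$. Consider a node $\nu$ of depth $e$, at or below the node that creates $F$, and put $A=(B_\nu\cap B_F)\setminus E_F$. Lemma~\ref{lem:net}, applied with $\xi=(2(H-e)+1)\gamma\le1$, gives a level such that
\[
2(H-e)\gamma W_F(A)\mathbf1\;\le\;y_{F,\nu}-f_F(A)\;\le\;2(H-e+1)\gamma W_F(A)\mathbf1 .
\]
The lower bound gives \eqref{eq:leaf}. The upper bounds at two siblings add up to the lower bound at their parent, which gives \eqref{eq:inner}.

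Let $t$ survive and let $\Gamma$ attain $\tau_t(p)$. The choice of $E_F$ implies $W_F(B_F\setminus E_F)\le W_F(B_F\setminus\Gamma)$. By \eqref{eq:flat} and (T2), the left-hand side of \eqref{eq:cert} exceeds that of \eqref{eq:row} by at most
\[
(1+\delta)(2H+2)\gamma\sum_{F:\,t\in T_F}u^F_t\,W_F(B_F\setminus\Gamma)\;\le\;(1+\delta)(2H+2)\gamma\Lambda\,\tau_t(p)\;=\;\sigma\tau_t(p).\qedhere
\]
\end{proof}

An optimal plan may leave no slack at all. With a single server, however, slack proportional to the tail can be bought at a small cost in revenue. The following lemma uses no geometry and holds for interval power sets as well.

\begin{lemma}\label{lem:off}
In a single-server network, let $p$ cover $t$. Obtain $p'$ by switching off each transmitter independently with probability $\eta$. Then $t$ is robust under $p'$ with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Fix a server of $t$, and let $I_1\ge I_2\ge\cdots$ be the interfering signals under $p$, padded with zeros. Put $\bar I_j=\min\{I_j,I_K\}$ and $\bar I=\sum_j\bar I_j$. Then $\bar I\ge KI_K$. Removing the server and the $K-1$ strongest interferers shows that $\tau_t(p')\le\sum_{j\ge K}I_j\le\bar I$.

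Let $Z$ be the sum of the $\bar I_j$ over the interferers that are switched off. Its mean is $\eta\bar I$, and its variance is at most $\eta I_K\bar I\le\eta\bar I^2/K$. By Chebyshev's inequality,
\[
\Pr[Z<\eta\bar I/2]\le\frac{4}{\eta K}\le\eta ,
\]
and the event is empty if $\bar I=0$. The server is switched off with probability $\eta$. Outside these two events, the slack is at least $\delta Z\ge\delta\eta\bar I/2\ge\sigma\tau_t(p')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:form}]
Take $\eta=\eps/3$. Proposition~\ref{pr:valid} gives the size, part (a) and $Q\subseteq C$. The system is built by enumerating the states. Note that $Q$ is convex and down-closed.

Let $t$ be covered with margin $\eps$, with useful power $V$ and interfering power $I$. The slack of its row is at least $\eps\delta I$ and at least $\eps V/2$. It is therefore at least $\frac\eps3\min\{1,\delta\}(V+I)\ge\sigma\tau_t(p)$, so $t$ is robust. Now let $p$ cover a set $S$ with margin $\eps$. Apply Proposition~\ref{pr:complete} to a random tree. By (T1), each $t\in S$ is certified with probability at least $1-\eta$. Taking expectations shows that $(1-\eps)\mathbf1_S\in Q$, which proves (b).

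For (c), let $p$ cover $S$. Apply Lemma~\ref{lem:off} first, and then Proposition~\ref{pr:complete} with an independent random tree. Each $t\in S$ is certified with probability at least $1-3\eta$, and again $(1-\eps)\mathbf1_S\in Q$.
\end{proof}

\section{Solution Algorithm}\label{sec:alg}

The algorithm first chooses finite power sets, if the given ones are intervals, and then solves (FI). The first step is the substantial one.

\subsection{The power sets}

Throughout this subsection the network is regular and single-server, and $\eta$ is a constant. Given $p$, call $b$ \emph{significant} for $t$ if $a_{tb}p_b>\tau_t(p)$, and let $\Gamma_t$ be the set of such transmitters. They are among the $K$ strongest at $t$, so
\begin{equation}\label{eq:signif}
|\Gamma_t|\le K,\qquad R_t:=\sum_{b\notin\Gamma_t}a_{tb}p_b\le(K+1)\tau_t(p).
\end{equation}
A robust receiver tolerates a small relative change in all powers outside $\Gamma_t$. We show that the sets $\Gamma_t$, for which exact values matter, overlap in a simple way.

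A graph has \emph{treedepth} at most $h$ if its vertices can be arranged in a rooted forest with at most $h$ levels so that every edge joins a vertex to one of its ancestors. We use the following theorem of Dvo\v r\'ak and Sereni (2020). For all positive integers $w$ and $a$ there is an $h$ such that every graph $G$ of treewidth at most $w$ has a random vertex set $X$ that contains each vertex with probability at most $1/a$ and for which $G-X$ always has treedepth at most $h$. For $S\subseteq T$, let $G(S)$ be the graph on $B$ obtained by making $\Gamma_t$ a clique for each $t\in S$.

\begin{lemma}\label{lem:depth}
There is a constant $h=h(\eta,\Lambda)$ such that for every $p$ there is a random set $S\subseteq T$, containing each receiver with probability at least $1-2\eta$, for which $G(S)$ always has treedepth at most $h$.
\end{lemma}

\begin{proof}
We first show that in a flat block $F$, at most $K+\Lambda$ transmitters of $B_F$ are significant for some receiver of $T_F$. Order $B_F$ by decreasing $w^F_bp_b$, and suppose that $b$ is preceded by $K+\Lambda$ others. By \eqref{eq:flat}, each of them sends a signal of at least $a_{tb}p_b/\Lambda$ to any $t\in T_F$. At least $\Lambda$ of these signals are counted in $\tau_t(p)$, so $b\notin\Gamma_t$.

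Next we use randomly shifted nested grids, following Arora (1998). Put $D=2K/\eta$. The cell sides are consecutive powers of two, the smallest being less than $\frac12\min d(t,b)$ and the largest at least $D\max d(t,b)$. All grids get the same uniformly random shift. Call a pair $(t,b)$ \emph{badly cut} if a grid of side at least $D\,d(t,b)$ separates it. The finest such grid then separates it, which has probability at most $2/D=\eta/K$. Let $S'$ consist of the receivers $t$ for which no pair $(t,b)$ with $b\in\Gamma_t$ is badly cut. Each receiver lies in $S'$ with probability at least $1-\eta$.

The nonempty cells form a forest of maximum degree five. For $t\in S'$ and $b\in\Gamma_t$, the finest cells containing $t$ and $b$ are distinct and lie in the same tree. Put $b$ in the bag of every cell on the path between them. The bags containing $b$ are connected, and $\Gamma_t$ is contained in the bag of the finest cell of $t$. With singleton bags for the remaining transmitters, this gives a tree decomposition of $G(S')$.

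Suppose the path of $(t,b)$ uses the edge from a cell $Z$ of side $L$ to its parent. Exactly one of $t,b$ lies in $Z$, so $d(t,b)>L/D$. Divide $Z$ into $O(D^2)$ parts of diameter at most $L/(2D)$. For a part $Z'$, let $Z''$ be the set of points at distance at least $L/(2D)$ from $Z'$. For some part, $(t,b)$ lies in $(T\cap Z')\times(B\cap Z'')$ or in $(T\cap Z'')\times(B\cap Z')$. These blocks are flat by Lemma~\ref{lem:flat}. Hence the edge is used by $O(D^2(K+\Lambda))$ transmitters. Each member of a bag uses one of its at most five incident edges, so $G(S')$ has treewidth $O(D^2(K+\Lambda))$.

Apply the theorem of Dvo\v r\'ak and Sereni to $G(S')$ with $a=\lceil K/\eta\rceil$, and let $S=\{t\in S':\Gamma_t\cap X=\emptyset\}$. This removes each receiver with probability at most $\eta$. The vertices of $X$ are isolated in $G(S)$, so $G(S)$ has bounded treedepth.
\end{proof}

Bounded treedepth means that a linear system has a solution in which each coordinate is determined by a bounded number of rows.

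\begin{lemma}\label{lem:fm}
Fix $h$. Given a list $\cR$ of rational linear inequalities, one can compute in polynomial time a set $V$ of numbers with the following property. Suppose a subsystem of $\cR$ is feasible, includes a lower bound on each variable, and has treedepth at most $h$ when variables that share a row are made adjacent. Then it has a solution with all coordinates in $V$.
\end{lemma}

\begin{proof}
Let $\cR_0=\cR$. Obtain $\cR_{j+1}$ from $\cR_j$ by adding, for each variable and each two rows in which it has opposite signs, the positive combination that eliminates it. Consider all sets of at most $h$ rows of $\cR_h$ that together involve exactly as many variables as there are rows. Solve them as equations when they are nonsingular, and let $V$ contain all the resulting coordinates. For fixed $h$ this takes polynomial time.

Given a subsystem and its forest, perform Fourier--Motzkin elimination level by level from the bottom. The variables of each row are pairwise related as ancestor and descendant. This is preserved, since eliminating a deepest variable creates rows that involve only its ancestors. A row contains at most one variable per level, so each level takes one round of combinations, and all rows produced lie in $\cR_h$.

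Now substitute back from the roots. Once its ancestors are fixed, a variable ranges over a nonempty closed interval that is bounded below. Give it the least value. This makes tight a row of $\cR_h$ that involves the variable and otherwise only its ancestors. The values on a path from a root therefore solve a nonsingular triangular system of at most $h$ such rows, and so they lie in $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
Put $\eta=\eps/4$, $\xi=\sigma/(2(1+\delta)(K+1))$ and $P_0=\delta\min_{t,b}\mu_t/a_{tb}$. The \emph{grid} of $b$ consists of $0$, $P_b^{\max}$ and the numbers $P_0(1+\xi)^j\le P_b^{\max}$ for integers $j\ge0$. It has polynomial size. Let $\cR$ contain all lower and upper bounds on a variable $p'_b$ by one of its grid values, and all inequalities
\begin{equation}\label{eq:short}
\sum_{b\in\Gamma}c_{ib}p'_b\le-\delta\mu_t-\ell\,\xi(1+\delta)a_{tb^*}P,
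\end{equation}
where $i=(t,U)$ is a row, $|\Gamma|\le K$, $b^*\in B$, $P$ is a grid value of $b^*$, and $\ell$ is an integer with $|\ell|\le6|B|/\xi$. This list has polynomial size. Compute $V$ by Lemma~\ref{lem:fm}, with $h$ from Lemma~\ref{lem:depth}, and set $\cP'_b=\{0\}\cup(V\cap[0,P_b^{\max}])$. Clearly $C'\subseteq C$.

Let a set $S^*$ be covered by continuous powers. Choose a server for each of its receivers and switch off all other transmitters, so that every positive power is at least $P_0$. Apply Lemma~\ref{lem:off}, call the resulting vector $p$, and apply Lemma~\ref{lem:depth} to it. We obtain a random set $S\subseteq S^*$ of robust receivers, containing each member of $S^*$ with probability at least $1-4\eta=1-\eps$, such that $G(S)$ has treedepth at most $h$. It suffices to cover every such $S$ with powers from the sets $\cP'_b$.

Let $p_b^-$ and $p_b^+$ be $p_b$ rounded down and up to the grid. Every $p'$ in the box $p^-\le p'\le p^+$ satisfies $|p'_b-p_b|\le\xi p_b$. For $t\in S$, take a row $i$ that makes it robust. By \eqref{eq:signif}, the slack of this row is at least $2\Delta_t$, where $\Delta_t=\xi(1+\delta)R_t$. Put $v_t=\sum_{b\notin\Gamma_t}c_{ib}p_b$. Throughout the box we have $\sum_{b\notin\Gamma_t}c_{ib}p'_b\le v_t+\Delta_t$.

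We choose a number $\theta_t\in[v_t+\Delta_t,\,v_t+2\Delta_t]$ as follows. If $R_t=0$, take $\theta_t=0$. Otherwise let $b^*$ send the strongest signal to $t$ from outside $\Gamma_t$, so that
\[
a_{tb^*}p^-_{b^*}\le R_t\le2|B|\,a_{tb^*}p^-_{b^*}.
\]
The interval then contains a multiple $\theta_t=\ell\,\xi(1+\delta)a_{tb^*}p^-_{b^*}$ with $\ell$ an integer. Since $|\theta_t|\le3(1+\delta)R_t$, we have $|\ell|\le6|B|/\xi$.

The inequality $\sum_{b\in\Gamma_t}c_{ib}p'_b\le-\delta\mu_t-\theta_t$ is thus of the form \eqref{eq:short}. It is satisfied by $p$, and within the box it implies that $t$ is covered. These inequalities, for $t\in S$, together with the box form a feasible subsystem of $\cR$ with treedepth at most $h$. By Lemma~\ref{lem:fm}, it has a solution with $p'_b\in\cP'_b$ for all $b$.
\end{proof}

\subsection{The Algorithm}

Once the power sets are finite, (FI) is solved in one pass over its states. A leaf state is worth the revenue of the receivers of that leaf that it certifies. An inner state is worth the sum, over the two children, of the best value of an extension, or $-\infty$ if some child has none. The best root state yields an optimal certificate, and we return its leaf powers.

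\begin{corollary}
Fix $\eps$. For $(\alpha,\kappa)$-regular networks with finite or interval power sets, one can find in time $2^{O(\log^8N)}$ a plan whose revenue is at least $(1-\eps)\max_{C_\eps}r\cdot x$. For single-server networks, its revenue is at least $1-\eps$ times the optimum.
\end{corollary}

\begin{proof}
Theorems~\ref{th:form} and~\ref{th:disc} cover all cases except interval power sets with general modes. In that case, let $P_0=\eps\delta\min_t(\mu_t/\sum_ba_{tb})$. Round each power down to a value $P_0(1+\eps)^j$ with $j\ge0$, or to $0$ if it is below $P_0$. Interference does not increase, and a useful power $V$ at $t$ remains at least $V/(1+\eps)-\eps\delta\mu_t$. So margin $5\eps$ becomes margin at least $\eps$, and Theorem~\ref{th:form}(b) applies. Finally, rescale $\eps$.
\end{proof}

\section{Complexity Results}\label{sec:lower}

The field levels of Section~\ref{sec:form} are superpolynomial in number. We now show that shadowing can force a plan to control a field in this much detail. The argument follows the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014), with the variables grouped by a fixed partition as in Babichenko, Papadimitriou and Rubinstein (2016). The consistency test between the two provers of their games will be carried out by the accumulated interference.

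\subsection{The networks}

Consider $m$ constraints, each on between one and three variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$. Put $q=\lceil\sqrt m\,\rceil$, and suppose that each variable occurs in at most $q$ constraints. Variables that do not occur are ignored. Write $\sat(\phi)$ for the number of constraints satisfied by an assignment $\phi$.

\begin{proposition}\label{pr:red}
Fix rationals $\alpha>0$, $\kappa>1$, $\delta>0$ and $\zeta\in(0,1)$. There are constants $A,\theta>0$ such that one can build, in time $|\Sigma|^{O(q)}$, a single-server network and revenues with the following properties.
\begin{enumerate}
\item[(i)] The network is $(\alpha,\kappa)$-regular with $g(d)=d^{-\alpha}$, and any transmitter may serve any receiver. It depends only on $\Sigma$ and on the variables of each constraint. The predicates affect only the revenues.
\item[(ii)] Each assignment $\phi$ determines, independently of the predicates, a set $S_\phi$ of receivers that can be covered with powers in $\{0,1\}$. Its revenue is $Am+\sat(\phi)$.
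\item[(iii)] No plan with powers in $[0,1]$ earns more than $Am+\max_\phi\sat(\phi)+\zeta m$.
\end{enumerate}
One can have either a single noise value, or two noise values and margin $\theta^2/4$ in (ii).
\end{proposition}

\begin{proof}
\emph{Groups and classes.} Go through the variables and close a \emph{group} whenever its total number of occurrences reaches $q$. Each group has fewer than $2q$ occurrences, and there are at most $3q+1$ groups. Add empty ones to make exactly $4q$. A constraint shares a group with fewer than $6q$ other constraints. Greedy coloring therefore divides the constraints into $6q$ \emph{classes}, possibly empty, such that
\begin{equation}\label{eq:once}
\text{each group meets at most one constraint of each class.}
\end{equation}
A class has at most $4q$ constraints and $12q$ variables. A \emph{pattern} of a group or class is an assignment to its variables. Two patterns \emph{clash} if they differ on a common variable.

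\emph{Sites.} Choose a rational $\rho\in(0,1]$ with $(1+\rho)^2\le\kappa$. Choose a rational $\omega\in(0,1/2]$ such that $d^{-\alpha}$ is within a factor $1+\rho$ of $1$ for $d\in[1-\omega,1+2\omega]$. Put
\[
A=192/\rho,\qquad\theta=\min\{\zeta/(2A),\ \delta/5\},\qquad\bar\alpha=\lceil\alpha\rceil .
\]
Let $M$ be the least multiple of $4q$ with $\theta M\ge12q(6q/\omega)^{\bar\alpha}$. It is polynomial in $q$.

There are $M$ \emph{group sites} at the points $(j\omega/M,0)$, $j=1,\dots,M$, with $M/(4q)$ of them assigned to each group. There is one \emph{class site} for each class, at the points $(1+j\omega/(6q),0)$, $j=1,\dots,6q$. Each site holds one transmitter for each pattern of its group or class.

A group site has one receiver, with revenue $Am/M$. A class site has one receiver for each pattern, whose revenue is the number of constraints of the class that the pattern satisfies. Define the \emph{tolerance} of a receiver by
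\[
L_t=8M(M/\omega)^{\bar\alpha}\ \text{ at group sites},\qquad L_t=(1+2\theta)M\ \text{ at class sites}.
\]
Take either $\mu_t=L_t/\theta$ for all $t$, or the common value $\mu_t=\max_{t'}L_{t'}/\theta$. In both cases $L_t\le\theta\mu_t$. Put $G_t=\delta(\mu_t+L_t)$, and place $t$ vertically above its site at a rational height $\ell_t$ such that $\ell_t^{-\alpha}$ is within a factor $1+\rho$ of $G_t$. Since $G_t/2\ge L_t\ge M\ge\omega^{-\alpha}$, we have $\ell_t\le\omega$.

\emph{Fading coefficients.}
\begin{itemize}
\item The receiver $t$ of a group site has coefficient $G_t$ for every transmitter of its site.
\item A receiver $t$ of a class site has coefficient $G_t$ for the transmitter of its site with the same pattern, and $G_t/(1+\rho)$ for the other transmitters of its site.
\item From a transmitter of a group site to a receiver of a class site, the coefficient is $1+\rho$ if their patterns clash and $1$ otherwise.
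\item Every other coefficient is a rational number within a factor $1+\rho$ of $d(t,b)^{-\alpha}$.
\end{itemize}
All coefficients are within a factor $(1+\rho)^2$ of $d(t,b)^{-\alpha}$. This gives (i) and the time bound.

Suppose that one transmitter is on at each site, at power $1$. At a group site, the signals from the other sites total at most $2M\cdot2(M/\omega)^{\bar\alpha}=L_t/2$. At a class site, the signals from the other class sites total at most $6q\cdot2(6q/\omega)^{\bar\alpha}\le\theta M$. It also follows that $a_{tb}\le L_t$ whenever $t$ and $b$ belong to different sites.

\emph{Proof of (ii).} At each site, switch on only the transmitter whose pattern agrees with $\phi$. Let $S_\phi$ consist of all group receivers and of the class receivers whose pattern agrees with $\phi$. Its revenue is $Am+\sat(\phi)$. There are no clashes, so the interference at a class receiver of $S_\phi$ is at most $(1+\theta)M$. Thus each $t\in S_\phi$ has useful signal $G_t$ and interference $I_t\le(1-\theta/2)L_t$, and it is covered. If $\mu_t=L_t/\theta$, its margin is at least $(L_t-I_t)/(\mu_t+L_t)\ge\theta^2/4$.

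\emph{Proof of (iii).} Let $p\in[0,1]^B$ and let $t$ be covered. Its server must deliver at least $\delta\mu_t$. Both $L_t$ and $G_t/(1+\rho)$ are smaller than this, because $\theta<\delta$ and $\theta<\rho$. So the server has coefficient $G_t$. It follows that its power is at least $1/(1+\theta)\ge1-\theta$, and that the interference at $t$ is at most $L_t$.

At most one receiver of a class site is covered. Indeed, the server of a second one would add at least $G_t/((1+\rho)(1+\theta))\ge\delta\mu_t/4>L_t$ to the interference at the first.

Let $\beta$ be the fraction of group receivers that are not covered. Give each group site the pattern of the server of its receiver, or an arbitrary pattern if the receiver is not covered. Consider a covered class receiver, and let $e$ be the fraction of group sites whose pattern clashes with its own. The servers of the covered group receivers cause it an interference of at least $(1-\theta)(1+\rho e-2\beta)M$. This is at most $(1+2\theta)M$, and $1+\rho e\le2$, so
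\[
e\le2(\beta+2\theta)/\rho .
\]
Form a random assignment $\psi$ by taking, for each group, the pattern of one of its sites chosen uniformly. The expected number of groups on which $\psi$ clashes with the receiver's pattern is $4qe$. By \eqref{eq:once}, the receiver's revenue exceeds the expected number of constraints of its class satisfied by $\psi$ by at most $4qe$. Sum over the $6q$ classes and use $q^2\le4m$. The class receivers earn at most $\max_\phi\sat(\phi)+Am(\beta+2\theta)$. The group receivers earn $Am(1-\beta)$. Since $2\theta A\le\zeta$, part (iii) follows.
\end{proof}

\subsection{Running time and formulation size}

We use three known results.

First, the sparsification lemma (Impagliazzo, Paturi and Zane 2001), the quasi-linear PCP theorem (Dinur 2007) and degree reduction (Papadimitriou and Yannakakis 1991) give constants $\zeta_0,c_0>0$ with the following property. Under ETH, no algorithm running in time $2^{O(m/\log^{c_0}m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses and boundedly many occurrences per variable from those in which at most $(1-2\zeta_0)m$ clauses can be satisfied.

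Second, call a function on $\{0,1\}^v$ a \emph{$d$-junta} if it depends on at most $d$ coordinates. Grigoriev (2001) and Schoenebeck (2008) showed the following for a random system of $m$ parity equations on three of $v$ variables each, where $m/v$ is a large constant. With high probability, at most $0.6m$ equations can be satisfied, and yet for some $d=\Omega(v)$ there is a linear functional $\tilde{\mathbb E}$ that is nonnegative on nonnegative $d$-juntas and has $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[\sat]=m$. With high probability, each variable also occurs only $O(\log v)$ times.

Third, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative $d$-juntas, and let $\deg f$ be its degree as a multilinear polynomial. Kothari, Meka and Raghavendra (2017) proved that there are constants $c_1,c_2>0$ and functions $\chi_s:\{0,1\}^s\times\{0,1\}^s\to\{0,1\}$ such that the following holds for $s\ge c_2\log v$. If $f:\{0,1\}^v\to\mathbb R_{\ge0}$ has mean $1$, then the matrix
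\begin{equation}\label{eq:pattern}
\Big(f\big(\chi_s(\psi_1,\phi_1),\dots,\chi_s(\psi_v,\phi_v)\big)\Big)_{\psi,\phi\in(\{0,1\}^s)^v}
\end{equation}
has nonnegative rank at least $2^{c_1s(\deg_+(f+1/v)-8\deg f)}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Apply Proposition~\ref{pr:red} to a formula from the first result, with $\Sigma=\{0,1\}$ and $\zeta=\zeta_0$. If the formula is satisfiable, an on/off plan earns $(A+1)m$. Otherwise no plan with powers in $[0,1]$ earns more than $(A+1-\zeta_0)m$. For $\eps<\zeta_0/(A+1)$, a $(1-\eps)$-approximation separates the two cases. Since $\log N=O(\sqrt m)$, the running time in (a) with $c=c_0$ is $2^{O(m/\log^{c_0}m)}$, contradicting ETH. With two noise values and $\eps\le\theta^2/4$, the plan in the satisfiable case has margin $\eps$.

(b) Take a parity system from the second result, and put $s=\lceil c_2\log v\rceil$ and $\Sigma=\{0,1\}^s$. For each $\psi\in\Sigma^v$, define constraints on $\phi\in\Sigma^v$ by imposing the parity equations on the bits $\chi_s(\psi_j,\phi_j)$. At most $0.6m$ of them can be satisfied. Their variable sets do not depend on $\psi$. Hence Proposition~\ref{pr:red}, with $\zeta=0.1$, gives a single network and revenue vectors $r^\psi$ with $\max_Cr^\psi\cdot x\le(A+0.7)m$.

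Choose $\eps$ so that $(1+\eps)(A+0.7)\le A+0.8$, and let $Q$ be as in (b). Every inequality $r^\psi\cdot x\le(A+0.8)m$ is valid for $Q$, and every point $\mathbf1_{S_\phi}$ lies in $Q$. By Proposition~\ref{pr:red}(ii), the matrix of their slacks is $0.3m$ times the matrix \eqref{eq:pattern} of
\[
f(z)=\frac{0.8m-\sat(z)}{0.3m},\qquad z\in\{0,1\}^v,
\]
where $\sat$ refers to the parity system. This function is nonnegative, has mean $1$ and has degree at most $3$. Moreover $\tilde{\mathbb E}[f+1/v]=-2/3+1/v<0$, so $\deg_+(f+1/v)=\Omega(v)$. The slack matrix therefore has nonnegative rank $2^{\Omega(v\log v)}$.

By the factorization argument of Yannakakis (1991), the number of inequalities in any extended formulation of $Q$ is at least this rank minus one. Finally, $\log N=O(\sqrt v\log v)$, and so $v\log v=\Omega(\log^2N/\log\log N)$.
\end{proof}

\section{Conclusions}

For planar single-server networks with bounded shadowing, the aims behind the Power-Indexed formulation can be reached with a proof. The powers can be discretized at an arbitrarily small loss, the fading coefficients can be kept out of the constraint matrix, and the resulting linear program determines the optimum within a factor $1-\eps$ without coverage errors. The price is quasi-polynomial size, and no revenue-independent linear formulation avoids it.

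The results are theoretical: (FI) is far too large to be written out for practical instances, and it does not model multiple frequencies or bandwidth capacities. The logarithm of the best formulation size is shown to lie between $\log^2N/\log\log N$ and $\log^8N$, up to constant factors, and the exact exponent remains open. For networks with several useful signals, our guarantee is relative to plans with a small SIR margin, since Lemma~\ref{lem:off} uses the fact that there is only one server.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aaronson, S., R. Impagliazzo, D. Moshkovitz. 2014. AM with multiple Merlins. \emph{Proc. CCC}.
\item Alth\"ofer, I. 1994. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199.
\item Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45.
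\item Babichenko, Y., C. Papadimitriou, A. Rubinstein. 2016. Can almost everybody be almost happy? \emph{Proc. ITCS}.
\item Callahan, P. B., S. R. Kosaraju. 1995. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} 42.
\item D'Andreagiovanni, F., C. Mannino, A. Sassano. 2013. GUB covers and power-indexed formulations for wireless network design. \emph{Management Sci.} 59(1) 142--156. arXiv:1704.06674.
\item Dinur, I. 2007. The PCP theorem by gap amplification. \emph{J. ACM} 54.
\item Dvo\v r\'ak, Z., J.-S. Sereni. 2020. On fractional fragility rates of graph classes. \emph{Electron. J. Combin.} 27(4).
\item Goussevskaia, O., M. M. Halld\'orsson, R. Wattenhofer. 2014. Algorithms for wireless capacity. \emph{IEEE/ACM Trans. Networking} 22. arXiv:1203.0536.
\item Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259.
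\item Halld\'orsson, M. M., T. Tonoyan. 2015. How well can graphs represent wireless interference? \emph{Proc. STOC}. arXiv:1411.1263.
\item Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63.
\item Kesselheim, T. 2011. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. \emph{Proc. SODA}. arXiv:1007.1611.
\item Kothari, P. K., R. Meka, P. Raghavendra. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{Proc. STOC}.
\item Lipton, R. J., N. E. Young. 1994. Simple strategies for large zero-sum games with applications to complexity theory. \emph{Proc. STOC}.
\item Mannino, C., F. Rossi, S. Smriglio. 2006. The network packing problem in terrestrial broadcasting. \emph{Oper. Res.} 54.
\item Martin, R. K., R. L. Rardin, B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38.
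\item Papadimitriou, C. H., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43.
\item Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc. FOCS}.
\item Smith, W. D., N. C. Wormald. 1998. Geometric separator theorems and applications. \emph{Proc. FOCS}.
\item Wolsey, L. A. 1990. Valid inequalities for 0-1 knapsacks and MIPs with generalised upper bound constraints. \emph{Discrete Appl. Math.} 29.
\item Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43.
\end{list}

\end{document}
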